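\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\operatorname{sign}}

\title{Parallel dynamics of the fully connected Blume-Emery-Griffiths neural network: the local field distribution at all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-temperature parallel dynamics of the fully connected Blume-Emery-Griffiths network is analysed rigorously in the thermodynamic limit, for every positive load and every pattern activity. An exact recursion for the local fields is established. Their densities are shown to be bounded and H\"older continuous of every order below $1/2$, with constants {\em independent of time}. In particular, the replica-symmetric stationary distribution is not a limit point of the dynamics. The fraction of neurons that deviate from period two is proved to be square summable in time, and the product of two successive susceptibilities tends to zero. Finally, the predicted gap is shown to close: up to logarithms, $x^2$ lies between the fractions of neurons within $x$ of a threshold at two successive late times.
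\end{abstract}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) network is a three-state associative memory with bilinear and biquadratic Hebbian couplings \cite{DK,BV}. Boll\'e, Busquets Blanco and Shim \cite{BBS} studied its zero-temperature parallel dynamics with extensively many patterns. They proposed a recursion for the distribution of the local fields. Assuming that the fields become time independent, they recovered the replica-symmetric solution, whose field distribution has three Gaussian pieces separated by gaps. They expected the gaps to shrink to a point in an exact solution.

It was found afterwards that this recursion agrees with the generating functional method for three time steps, and is a short-memory approximation from then on \cite{BBST,BBV}. Neither derivation is rigorous. Rigorous limits for a fixed number of steps are now available for many iterations on random matrices \cite{Bo,BM,BLM,CCM,WZF,DGPZ}, usually with a continuous updating rule and independent matrix entries. Such a limit does not by itself control late times. At zero temperature, the Gaussian noise that is new at step $t$ dies out as the network settles. The discrete feedback could then conceivably create jumps, gaps or atoms in the field distribution.

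In this work we first prove an exact recursion (Theorem~\ref{th:limit}) and then obtain estimates on it that are uniform in time. The main one, Theorem~\ref{th:reg}, states that the field densities are bounded and have modulus of continuity $C\sqrt{x\log(1/x)}$, with one constant for all $t$. This excludes the stationary distribution of \cite{BBS}, even along subsequences. It also gives relaxation to period two at a rate independent of the system size (Theorem~\ref{th:cycle}). Theorem~\ref{th:gap} describes what replaces the gap. Under the stationarity assumption of \cite{BBS}, it shows that the mass within $x$ of the thresholds is $x^{2+o(1)}$. To our knowledge, Theorems~\ref{th:reg}--\ref{th:gap} have no published counterpart for Hebbian networks.

The closest rigorous results concern limitations of algorithms. Huang and Sellke \cite{HS} proved that Lipschitz and low-degree algorithms do not find gapped states of the Sherrington-Kirkpatrick model. Our lower bound in Theorem~\ref{th:gap} uses an interpolation between correlated disorders, as they do. Gamarnik, K{\i}z{\i}lda\u{g}, Perkins and Xu \cite{GKPX} showed that stable algorithms cannot confine all fields of a binary perceptron to a narrow window, which is related in spirit to Theorem~\ref{th:reg}. The exponent $2$ is that of the linear pseudogap, known in spin glasses from stability arguments and simulations \cite{PP,EBBM,MW}.

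Section~\ref{sec:model} defines the model and Section~\ref{sec:scheme} gives the recursion. Section~\ref{sec:lyap} contains the Lyapunov function and the basic estimate on the feedback. The regularity of the field distribution is proved in Section~\ref{sec:fields}. Two-cycles and the gap are treated in Section~\ref{sec:gap}, and Section~\ref{sec:con} concludes. Theorems~\ref{th:limit} and~\ref{th:gap} are proved in Appendices A and B.

\section{The model}\label{sec:model}

There are $N$ neurons with values in $\mathcal S=\{-1,0,1\}$ and $p$ patterns, where $p/N\to\alpha\in(0,\infty)$. The $\xi_i^\mu$ are independent. They equal $\pm1$ with probability $a/2$ each and $0$ otherwise, where $0<a<1$. With $\eta_i^\mu=((\xi_i^\mu)^2-a)/(a(1-a))$, the couplings are
\[
J_{ij}=\frac1{a^2N}\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1N\sum_\mu\eta_i^\mu\eta_j^\mu\qquad(i\ne j),
\]
and $J_{ii}=K_{ii}=0$. The local fields are $h_i(t)=\sum_jJ_{ij}\sigma_j(t)$ and $\theta_i(t)=\sum_jK_{ij}\sigma_j(t)^2$. The dynamics is
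\begin{equation}
\sigma_i(t+1)=g(h_i(t),\theta_i(t)),\qquad g(h,\theta)=\sign(h)\,\Theta(|h|+\theta),
\end{equation}
with $\Theta$ the Heaviside function. The pairs $X_i=(\xi_i^1,\sigma_i(0))$ are independent copies of a pair $X=(\xi,\sigma(0))$ with $\E[\sigma(0)^2]>0$, and are independent of the other patterns. Throughout, $c,C$ are positive constants that depend only on $\alpha$, $a$ and the law of $X$.

Write $H=(H_1,H_2)=(h,\theta)$ and $v(s)=(s,s^2)$. Then $g(H)$ maximises $v(s)\cdot H$ over $\mathcal S$. Ties are broken by any fixed rule. The {\em loss} of a state $s$ is
\[
\ell(s,H)=\max_{s'\in\mathcal S}\,(v(s')-v(s))\cdot H\ \ge0 .
\]
The {\em margin} $\lambda(H)$ is the second smallest of the three losses. Both are $2$-Lipschitz in $H$, and
\begin{equation}\label{eq:two}
\lambda(H)\le\ell(s,H)+\ell(s',H)\qquad\text{if }s\ne s'.
\end{equation}
The thresholds of $g$ are the zero sets of $Y_\pm=h\pm\max(-\theta,0)$. Considering $\theta\ge0$ and $\theta<0$ separately, one finds
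\begin{equation}\label{eq:Y}
g=\tfrac12(\sign Y_++\sign Y_-)\ \text{ off the thresholds},\qquad
\min_\pm|Y_\pm|\le\lambda\le2\min_\pm|Y_\pm| .
\end{equation}

\section{Recursive dynamical scheme}\label{sec:scheme}

We describe the limit $N\to\infty$ by a single neuron, on which the two coupling matrices act as bounded operators. This point of view is in the spirit of the Fock space models of free probability \cite{VDN} and of the Gaussian space of iterates in \cite{JP}.

Take the probability space generated by $X$ and an independent infinite sequence of independent standard Gaussians. Let $\|\cdot\|$ be the norm of its $L^2$. Let $\mathcal G\subset L^2$ be the closed linear span of the sequence, and $\Pi$ the orthogonal projection onto $\mathcal G$. Both spaces are separable and infinite dimensional. We can therefore choose linear isometries $W_1,W_2:L^2\to L^2$ whose ranges are orthogonal subspaces of $\mathcal G$. Put
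\[
\kappa_1=\frac1a,\quad\kappa_2=\frac1{a(1-a)},\quad
\zeta_1=\frac{\xi}{\sqrt a},\quad\zeta_2=\frac{\xi^2-a}{\sqrt{a(1-a)}},
\]
and define bounded self-adjoint operators
\begin{equation}\label{eq:L}
L_kf=\kappa_k\Big(\zeta_k\E[\zeta_kf]+\sqrt\alpha\,(W_k+W_k^*)f+W_kW_k^*f\Big),\qquad k=1,2.
\end{equation}
The {\em effective process} $\sigma(t)$, $H(t)=(h(t),\theta(t))$ is given by
\begin{equation}\label{eq:eff}
H_k(t)=L_k\,\sigma(t)^k,\qquad\sigma(t+1)=g(H(t)),
\end{equation}
where $\sigma(t)^k$ is the $k$th power. The next lemma turns this into an explicit recursion.

\begin{lemma}\label{lem:rec}
For each $k$, the variables $\sigma(0)^k,\sigma(1)^k,\dots$ are linearly independent. Let $e_k(0),e_k(1),\dots$ be their Gram-Schmidt orthonormalisation, and put
\[
Z_k(j)=W_ke_k(j),\quad c_k(t,j)=\E[\sigma(t)^ke_k(j)],\quad\gamma_k(t,j)=\E[\sigma(t)^kZ_k(j)].
\]
For $r\ge-1$ let $\F_r$ be generated by $X$ and the $Z_1(j),Z_2(j)$ with $j\le r$. The $Z_k(j)$ are independent standard Gaussians, independent of $X$. The state $\sigma(t)$ is $\F_{t-1}$-measurable, $c_k(t,t)>0$, and
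\begin{equation}\label{eq:rec}
H_k(t)=\kappa_k\Big(\zeta_k\E[\zeta_k\sigma(t)^k]+\sqrt\alpha\sum_{j\le t}c_k(t,j)Z_k(j)
+\sum_{j<t}\gamma_k(t,j)\big(Z_k(j)+\sqrt\alpha\,e_k(j)\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Linear independence and measurability hold at time $0$. Assume them up to time $t$. Then $c_k(t,t)>0$. The $Z_k(j)$, $j\le t$, are orthonormal elements of $\mathcal G$, which gives their joint law.

An element of $\mathcal G$ orthogonal to all $Z_1(j),Z_2(j)$ with $j<t$ is centred and independent of $\F_{t-1}$. It is thus orthogonal to $\sigma(t)^k$. It follows that $W_k^*\sigma(t)^k=\sum_{j<t}\gamma_k(t,j)e_k(j)$, which gives (\ref{eq:rec}). In particular $\sigma(t+1)$ is $\F_t$-measurable.

Given $\F_{t-1}$, the vector $H(t)$ is a nondegenerate Gaussian, so $\sigma(t+1)$ takes all three values with positive conditional probability. Hence $\sigma(t+1)^k$ is not $\F_{t-1}$-measurable, and is not in the span of its predecessors.
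\end{proof}

The three terms in (\ref{eq:rec}) are the signal, the direct Gaussian noise and the feedback. The recursion is closed, so the law of the process does not depend on the choice of $W_1,W_2$. It expresses $\sigma(t)$, $e_k(t)$ and $H(t)$ as fixed functions of $X$ and the $Z_k(j)$. For each value of $X$, these functions grow at most linearly and are continuous off finitely many hyperplanes.

\begin{theorem}\label{th:limit}
For every $T$ and every bounded continuous $\Phi$, as $N\to\infty$,
\[
\frac1N\sum_i\Phi\big(\xi_i^1,(\sigma_i(t),h_i(t),\theta_i(t))_{t\le T}\big)
\longrightarrow\E\,\Phi\big(\xi,(\sigma(t),h(t),\theta(t))_{t\le T}\big)
\]
in probability.
\end{theorem}

The proof is in Appendix A. In particular, the retrieval overlap, the modified activity overlap and the neural activity converge to
\[
m(t)=\kappa_1\E[\xi\sigma(t)],\qquad l(t)=\kappa_2\E[(\xi^2-a)\sigma(t)^2],\qquad q(t)=\E[\sigma(t)^2].
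\]
Rewritten with correlation and response matrices, (\ref{eq:rec}) is the zero-temperature form of the generating functional equations of \cite{BBST}. We do not use this identification. The rest of the main text concerns the effective process.

\section{Lyapunov function and feedback}\label{sec:lyap}

The usual Lyapunov function of parallel dynamics (see \cite{BBS}) has an exact counterpart here. Put
\[
\mathcal E(t)=\E[v(\sigma(t+1))\cdot H(t)],\qquad D(t)=\E\,\ell(\sigma(t),H(t+1))\ge0 .
\]
Since the $L_k$ are self-adjoint, $\mathcal E(t)=\E[v(\sigma(t))\cdot H(t+1)]$. Hence $\mathcal E(t+1)-\mathcal E(t)=D(t)$. Since they are bounded, $\mathcal E(t)\le C\sqrt{q(t)}$. Moreover $\mathcal E(0)=\E\max_sv(s)\cdot H(0)>0$. Therefore
\begin{equation}\label{eq:lyap}
\sum_{t\ge0}D(t)\le C,\qquad q(t)\ge c\quad\text{for all }t.
\end{equation}

Next we use that the neurons are discrete. Let $\psi(\delta)=\delta\sqrt{\log(e/\delta)}$, with $\psi(0)=0$. This function increases on $[0,1]$. The first bound below is the Gaussian form of the level-one inequality \cite{Ta}.

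\begin{lemma}\label{lem:sparse}
Let $0\le\delta\le1$. Suppose that $f$ and $f'$ are bounded by $2$ in absolute value and that each is nonzero with probability at most $4\delta$. Then
\[
\|\Pi f\|\le C\psi(\delta),\qquad|\E[f'L_kf]|\le C\sqrt\delta\,\psi(\delta).
\]
\end{lemma}

\begin{proof}
We may assume $\delta>0$. There is a standard Gaussian $Z\in\mathcal G$ with $\|\Pi f\|=\E[fZ]$. For $b>0$ this is at most $8b\delta+2\E[|Z|;|Z|>b]\le8b\delta+2e^{-b^2/2}$. Take $b^2=2\log(e/\delta)$.

For the second bound, the first term of (\ref{eq:L}) contributes at most $C\delta^2$. Since $W_k^*=W_k^*\Pi$, the others contribute at most $C(\|\Pi f'\|\,\|f\|+\|f'\|\,\|\Pi f\|)$.
\end{proof}

For $r\ge-1$, let
\[
w_k(t,r)=\Big(\sum_{r<j\le t}c_k(t,j)^2\Big)^{1/2}
\]
be the distance from $\sigma(t)^k$ to the span of the $\sigma(j)^k$ with $j\le r$. It is nonincreasing in $r$. It equals $\sqrt{q(t)}$ at $r=-1$, is positive at $r=t-1$, and vanishes for $r\ge t$.

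For $-1\le r<t$, let $G(t,r)$ be the vector obtained from (\ref{eq:rec}) by deleting the feedback terms with $j>r$. Thus $G(t,t-1)=H(t)$. For $r\le r'<t$ we have
\begin{equation}\label{eq:split}
G_k(t,r)=(\text{an $\F_{r'}$-measurable variable})+V_k(t,r'),
\end{equation}
where
\[
V_k(t,r')=\kappa_k\sqrt\alpha\sum_{r'<j\le t}c_k(t,j)Z_k(j).
\]
The two variables $V_k(t,r')$ are Gaussian with standard deviations $\kappa_k\sqrt\alpha\,w_k(t,r')$. They are independent of each other and of $\F_{r'}$.

The key fact is that the late feedback is of second order in the late noise, however many time steps are involved.

\begin{lemma}\label{lem:feed}
For all $t$ and all $r\ge-1$ there is an $\F_r$-measurable $\tau\in\mathcal S$ with
\begin{equation}\label{eq:round}
\Pb(\sigma(t)\ne\tau)\le4w_1(t,r+1)^2 .
\end{equation}
Furthermore, for $-1\le r\le r'<t$ and $k=1,2$,
\begin{equation}\label{eq:feed}
\|G_k(t,r')-G_k(t,r)\|\le C\psi\big(\min\{w_1(t,r+1),w_k(t,r+1)\}^2\big).
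\end{equation}
\end{lemma}

\begin{proof}
The projection of $\sigma(t)^k$ onto the span of the $\sigma(j)^k$ with $j\le r+1$ is $\F_r$-measurable, by Lemma~\ref{lem:rec}. Round it to a nearest point $\tau_k$ of $\mathcal S$. Whenever $\tau_k\ne\sigma(t)^k$, the projection differs from $\sigma(t)^k$ by at least $1/2$. Hence $\Pb(\sigma(t)^k\ne\tau_k)\le4w_k(t,r+1)^2$, which gives (\ref{eq:round}). If $w_1(t,r+1)<w_2(t,r+1)$, replace $\tau_2$ by $\tau_1^2$.

For $j>r$, the variable $Z_k(j)$ is centred and independent of $\tau_k$. Therefore $\gamma_k(t,j)=\E[(\sigma(t)^k-\tau_k)Z_k(j)]$, and Bessel's inequality gives
\[
\sum_{j>r}\gamma_k(t,j)^2\le\|\Pi(\sigma(t)^k-\tau_k)\|^2 .
\]
Each of the families $(Z_k(j))_j$ and $(e_k(j))_j$ is orthonormal. So (\ref{eq:feed}) follows from Lemma~\ref{lem:sparse}.
\end{proof}

The index on the right of (\ref{eq:feed}) is $r+1$, not $r$. This is what allows $w_k(t,r)$ to drop by an arbitrary factor in a single step in the arguments below.

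\section{Local field distribution}\label{sec:fields}

We now prove the main result. It covers the fields $h$ and $\theta$, the combinations $h\pm\theta$, and the threshold variables $Y_\pm$.

\begin{theorem}\label{th:reg}
Let $Y=\theta(t)$, or let $Y=h(t)+f(\theta(t))$ with $f$ any $1$-Lipschitz function. Then $Y$ has a density $\rho$ such that
\begin{equation}\label{eq:reg}
\rho(u)\le C,\qquad|\rho(u+x)-\rho(u)|\le C\sqrt{x\log(1/x)}
\end{equation}
for all $u\in\mathbb R$ and $0<x\le1/2$. The constant $C$ depends neither on $t$ nor on $f$. The same holds conditionally on any value of $X$ of positive probability.
\end{theorem}

\begin{proof}
We insert the feedback one dyadic scale at a time, and smooth each piece with the noise that arrives after it.

{\em A comparison inequality.} Let $\varphi_y$ be the centred Gaussian density of variance $y^2$. The function $\sqrt{\varphi_y}$ is Lipschitz with constant $Cy^{-3/2}$. For any random variables $U$ and $R$, the triangle inequality in $L^2$ thus gives
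\begin{equation}\label{eq:mink}
\Big|\sqrt{\E\varphi_y(u-U-R)}-\sqrt{\E\varphi_y(u-U)}\Big|\le Cy^{-3/2}\|R\|\qquad\text{for all }u.
\end{equation}

{\em The scales.} Put $k=2$ if $Y=\theta(t)$, and $k=1$ otherwise. Let $r_0=-1$. For $n\ge1$, let $r_n$ be the largest $r$ with $w_k(t,r)\ge2^{-n}\sqrt{q(t)}$. The sequence $r_n$ is nondecreasing and equals $t-1$ for large $n$. By (\ref{eq:lyap}), for all $n\ge0$,
\begin{equation}\label{eq:scales}
w_k(t,r_n)\ge c\,2^{-n},\qquad w_k(t,r_n+1)\le2^{-n}.
\end{equation}
Let $Y_n$ be defined like $Y$, with $G(t,r_n)$ in place of $H(t)$. Then $Y_n=Y$ for large $n$.

Apply (\ref{eq:split}) with $r'=r_{n+1}$ to both $G(t,r_n)$ and $G(t,r_{n+1})$. We obtain
\[
Y_n=U'+V_k(t,r_{n+1}),\qquad Y_{n+1}=U'+R+V_k(t,r_{n+1}),
\]
where $V_k(t,r_{n+1})$ is independent of $(U',R,X)$. For $k=1$ this uses that $f$ is applied only to the second component, which does not involve $V_1(t,r_{n+1})$. By (\ref{eq:feed}), (\ref{eq:scales}) and the Lipschitz property of $f$,
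\[
\|R\|\le C\psi(4^{-n})\le C\,4^{-n}\sqrt{n+1}.
\]
By (\ref{eq:scales}), the variance of $V_k(t,r_{n+1})$ is at least $2y^2$, where $y=c\,2^{-n}$. Add to $U'$ an independent Gaussian carrying the excess variance, and call the sum $U$. The densities of $Y_n$ and $Y_{n+1}$ are then
\[
\rho_n(u)=\E\varphi_{\sqrt2y}(u-U),\qquad\rho_{n+1}(u)=\E\varphi_{\sqrt2y}(u-U-R).
\]

{\em Boundedness.} Put $\varepsilon_n=2^{-n/2}\sqrt{n+1}$. By (\ref{eq:mink}),
\[
\sup|\sqrt{\rho_{n+1}}-\sqrt{\rho_n}|\le C\varepsilon_n .
\]
The variable $Y_0$ contains the independent Gaussian summand $V_k(t,-1)$, whose variance is at least $c$. So $\rho_0$ and its derivative are bounded by $C$. Since $\sum_n\varepsilon_n<\infty$, we get $\sup\rho_n\le C$ for all $n$.

{\em Continuity.} Put $b(u)=\E\varphi_y(u-U)$ and $\tilde b(u)=\E\varphi_y(u-U-R)$. Since $\varphi_y\le\sqrt2\,\varphi_{\sqrt2y}$, both are bounded by $C$. Hence (\ref{eq:mink}) gives $\sup|\tilde b-b|\le C\varepsilon_n$. Now $\rho_{n+1}-\rho_n=(\tilde b-b)*\varphi_y$. This function is bounded by $C\varepsilon_n$, and its derivative is bounded by $C2^n\varepsilon_n$. Summing over $n$,
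\[
|\rho(u+x)-\rho(u)|\le Cx+C\sum_{n\ge0}\varepsilon_n\min(1,2^nx)\le C\sqrt{x\log(1/x)}.
\]

Finally, conditioning on a value of $X$ preserves the independence used above, and multiplies $\|R\|$ by at most a constant.
\end{proof}

We compare this with the stationary density of \cite[Section 5]{BBS}. For each value of $\xi$, that density is a positive Gaussian function on each of the three regions
\begin{equation}\label{eq:RS}
\{h>\Delta_h,\ \theta+h>\Delta\},\qquad\{h<-\Delta_h,\ \theta-h>\Delta\},\qquad\{\theta+|h|<-\Delta\},
\end{equation}
and vanishes elsewhere. The gap parameters $\Delta_h,\Delta>0$ are determined by the replica-symmetric susceptibilities.

\begin{corollary}\label{cor:RS}
The laws of $H(t)$, $t\ge0$, are tight, and every weak limit point satisfies (\ref{eq:reg}). No distribution of the form just described is a limit point, whatever the values of its parameters.
\end{corollary}

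\begin{proof}
Tightness follows from $\|H_k(t)\|\le C$, and (\ref{eq:reg}) passes to limits by the Arzel\`a-Ascoli theorem. For a distribution of the form (\ref{eq:RS}), consider the density of $h+\theta$ near $\Delta$. The contribution of the first region jumps there from zero to a positive value. That of the second is continuous, and that of the third is zero. So this density has no continuous version.
\end{proof}

\section{Two-cycles and gap structure}\label{sec:gap}

For finite $N$, the Lyapunov function leads to cycles of length at most two, but gives no time scale independent of $N$. The reason is that neurons near a threshold can change state at almost no gain. Theorem~\ref{th:reg} removes this obstacle. Put
\[
F_t(x)=\Pb\big(\lambda(H(t))\le x\big),\qquad d(t)=\Pb\big(\sigma(t+2)\ne\sigma(t)\big).
\]
By Theorem~\ref{th:limit}, and since $H(t)$ has a density, these are the limits of the corresponding fractions of neurons.

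\begin{theorem}\label{th:cycle}
For all $t$ and $x>0$ one has $F_t(x)\le Cx$ and $d(t)>0$. Moreover,
\[
\sum_{t\ge0}d(t)^2\le C .
\]
\end{theorem}

\begin{proof}
The first bound follows from (\ref{eq:Y}) and Theorem~\ref{th:reg} applied to $Y_\pm$. Positivity of $d(t)$ follows from the linear independence in Lemma~\ref{lem:rec}.

If $\sigma(t+2)\ne\sigma(t)$, then (\ref{eq:two}) gives $\lambda(H(t+1))\le\ell(\sigma(t),H(t+1))$. By Markov's inequality, $d(t)\le Cx+D(t)/x$ for every $x>0$. Thus $d(t)^2\le CD(t)$, and (\ref{eq:lyap}) completes the proof.
\end{proof}

For the finite network this has the following meaning. Fix $\varepsilon>0$ and any horizon $T$. With probability tending to one, there are at most $C/\varepsilon^2$ times $t\le T$ at which more than $\varepsilon N$ neurons have $\sigma_i(t+2)\ne\sigma_i(t)$. The constant does not depend on $T$.

A gap as in (\ref{eq:RS}) would make the distribution function of the margin vanish near zero. The next theorem gives the actual behaviour. It involves two successive times because the attractor may have period two.

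\begin{theorem}\label{th:gap}
There is $x_0>0$, depending only on $\alpha$, $a$ and the law of $X$, with the following property. Let $0<x\le x_0$ and $\Lambda=\log(1/x)$. If $D(t)\le x^3/\Lambda^2$, then
\begin{align}
\min\{F_t(x),F_{t+1}(x)\}&\le Cx^2\Lambda^3,\label{eq:up}\\
\max\{F_t(x),F_{t+1}(x)\}&\ge c\,x^2/\Lambda .\label{eq:low}
\end{align}
In particular, both bounds hold for all but at most $C\Lambda^2/x^3$ times $t$.
\end{theorem}

The proof is in Appendix B. By (\ref{eq:low}), the field distribution averaged over two successive steps does not develop a gap around the thresholds.

The bound (\ref{eq:up}) has a consequence for the susceptibilities of \cite{BBS}, evaluated with the exact field distribution:
\[
\chi_h(t)=\kappa_1\frac{d}{du}\E\,g(h(t)+u,\theta(t))\Big|_{u=0},\qquad
\chi_\theta(t)=\kappa_2\frac{d}{du}\E\,g(h(t),\theta(t)+u)^2\Big|_{u=0}.
\]
In the stationary solution of \cite{BBS} these are replaced by positive constants.

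\begin{corollary}\label{cor:chi}
One has $0\le(1-a)\chi_\theta(t)\le\chi_h(t)\le C$ for all $t$, and
\[
\chi_h(t)\,\chi_h(t+1)\longrightarrow0\qquad(t\to\infty).
\]
If, as assumed in \cite{BBS}, the law of $H(t)$ converges, then $\chi_h(t)$ and $\chi_\theta(t)$ tend to zero, and the limiting distribution function of the margin satisfies
\[
\frac{c\,x^2}{\log(1/x)}\le F_\infty(x)\le Cx^2\log^3(1/x),\qquad0<x\le x_0 .
\]
\end{corollary}

\begin{proof}
Let $\rho_{t,\pm}$ be the densities of $Y_\pm$ at time $t$. By (\ref{eq:Y}), $\chi_h(t)=\kappa_1(\rho_{t,+}(0)+\rho_{t,-}(0))\le C$. For $u>0$, the event $-u<|h|+\theta\le0$ implies $0\le Y_+<u$ or $-u<Y_-\le0$. This gives the bound on $\chi_\theta$.

By (\ref{eq:Y}), $F_t(x)\ge\Pb(|Y_\pm|\le x/2)$. Together with (\ref{eq:reg}), this gives
\[
\chi_h(t)\le C\big(F_t(x)/x+\sqrt{x\log(1/x)}\big).
\]
Use (\ref{eq:up}), let $t\to\infty$, and then let $x\to0$. We get $\min\{\chi_h(t),\chi_h(t+1)\}\to0$, so the product tends to zero.

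Suppose now that the law of $H(t)$ converges. The margin is one of $|2h|$ and $|h\pm\theta|$, so by Corollary~\ref{cor:RS} it has no atoms under the limit law. Hence $F_t(x)\to F_\infty(x)$ for every $x$. The remaining claims follow from Theorem~\ref{th:gap} and the last display.
\end{proof}

Thus, in the stationary case, the density vanishes on the thresholds, while every neighbourhood of the thresholds of fixed width carries positive mass. In this sense the gap reduces to a point, as expected in \cite{BBS}.

\section{Conclusions}\label{sec:con}

An exact recursion has been proved for the zero-temperature parallel dynamics of the BEG network, and the resulting field distribution has been controlled uniformly in time. The densities of the fields stay bounded and equicontinuous, so the replica-symmetric field distribution is never approached. The fraction of neurons deviating from period two is square summable, and the gap closes. No restriction on the load is needed, so the results cover both the retrieval and the spin-glass regime.

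Several questions remain open. The limit $N\to\infty$ is taken before $t\to\infty$, as in \cite{BBS}, and nothing is claimed for the opposite order. We do not prove that the field distribution converges along even or odd times. We also do not prove that both parities obey both bounds of Theorem~\ref{th:gap}, which is why the last statement of Corollary~\ref{cor:chi} is conditional. Finally, our results do not quantify the error of the replica-symmetric values of $m$, $l$ and $q$.

\section*{Appendix A}

We prove Theorem~\ref{th:limit}. The tools are Gaussian conditioning \cite{Bo,BM}, the tree expansion \cite{BLM} and polynomial approximation \cite{WZF}. We give the argument because $g$ is discontinuous and the two coupling matrices are dependent.

Let $n=p-1$, and let $A_k$ be the $N\times n$ matrix with entries $\zeta_k(\xi_i^\mu)/\sqrt N$, $\mu\ge2$. The pairs $(\zeta_1(\xi_i^\mu),\zeta_2(\xi_i^\mu))$ are independent, bounded and centred, with identity covariance matrix. By the standard norm bound for matrices with independent bounded centred entries, $\|A_k\|_{\rm op}\le C$ with probability tending to one. By Hoeffding's inequality, $\max_i|(A_kA_k^T)_{ii}-\alpha|\to0$ in probability. Up to errors that vanish in operator norm, $J$ and $K$ are therefore
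\begin{equation}\label{eq:JK}
\kappa_k\big(N^{-1}\hat\zeta_k\hat\zeta_k^{\,T}+A_kA_k^T-\alpha\big),\qquad k=1,2,
\end{equation}
where $\hat\zeta_k=(\zeta_k(\xi_i^1))_i$. Write $|u|_N^2=N^{-1}\sum_iu_i^2$. All limits below are in probability.

\subsection*{A polynomial iteration}

Fix $T$ and $\varepsilon>0$. Polynomials are dense in Gaussian $L^2$, and Gram-Schmidt orthonormalisation is continuous. So for $t\le T$ there are polynomials $P_k(t)$ in the $Z_1(j),Z_2(j)$ with $j<t$, with coefficients depending on $X$, such that $(P_k(t))_{t\le T}$ is orthonormal for each $k$ and $\|P_k(t)-e_k(t)\|\le\varepsilon$. Put $\beta_k(t,j)=\E[P_k(t)Z_k(j)]$, which vanishes for $j\ge t$.

We define vectors $u_k(t)\in\mathbb R^n$ and $z_k(t)\in\mathbb R^N$ recursively. For a function $f$ of $(X,Z)$, let $\hat f$ be the vector with entries $f(X_i,z_i)$, where $z_i$ collects the $i$th entries of the $z_k(j)$. Set
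\[
u_k(t)=A_k^T\hat P_k(t)-\alpha^{-1/2}\sum_{j<t}\beta_k(t,j)u_k(j),\qquad
z_k(t)=\alpha^{-1/2}A_ku_k(t)-\sqrt\alpha\,\hat P_k(t).
\]
These definitions give the identity
\begin{equation}\label{eq:id}
(A_kA_k^T-\alpha)\hat P_k(t)=\sqrt\alpha\,z_k(t)+\sum_{j<t}\beta_k(t,j)\big(z_k(j)+\sqrt\alpha\,\hat P_k(j)\big).
\end{equation}
We claim that all empirical moments of $(X_i,z_i)$ converge to the moments of $(X,Z)$.

\subsection*{Gaussian matrices}

Suppose first that $A_1,A_2$ are independent, with independent $\mathcal N(0,1/N)$ entries. We use induction over the successive matrix products. The hypothesis is the claim for the $z$-vectors built so far, together with $n^{-1}u_k(j)\cdot u_k(j')\to\delta_{jj'}$ for the $u$-vectors built so far.

Drop the index $k$. Let $\mathsf P$ project onto the span of the $\hat P(j)$ already multiplied by $A^T$. Let $\mathsf Q$ project onto the span of the $u(j)$ already multiplied by $A$. Given the $X_i$ and all earlier products, $\mathsf PA$ and $A\mathsf Q$ are known. The block $(1-\mathsf P)A(1-\mathsf Q)$ is distributed as $(1-\mathsf P)\tilde A(1-\mathsf Q)$, with $\tilde A$ an independent copy of $A$. We may thus write
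\[
A^T\hat P(t)=A^T\mathsf P\hat P(t)+\mathsf QA^T(1-\mathsf P)\hat P(t)+(1-\mathsf Q)\tilde A^T(1-\mathsf P)\hat P(t).
\]
By orthonormality, $|\mathsf P\hat P(t)|_N\to0$ and $|\hat P(t)|_N\to1$. For $j<t$,
\[
n^{-1}u(j)\cdot A^T\hat P(t)=n^{-1}\big(\sqrt\alpha\,z(j)+\alpha\hat P(j)\big)\cdot\hat P(t)\to\alpha^{-1/2}\beta(t,j).
\]
So the second term cancels asymptotically against the sum in the definition of $u(t)$. As $\mathsf Q$ has bounded rank, $u(t)$ differs from a fresh standard Gaussian vector by a vector of norm $o(\sqrt N)$. This extends the hypothesis to $u(t)$.

Now include $\hat P(t)$ in $\mathsf P$. With a new copy $\tilde A$,
\[
Au(t)=A\mathsf Qu(t)+\mathsf PA(1-\mathsf Q)u(t)+(1-\mathsf P)\tilde A(1-\mathsf Q)u(t).
\]
The first term is a combination, with coefficients $o(1)$, of the vectors $Au(j)=\sqrt\alpha z(j)+\alpha\hat P(j)$, $j<t$. For the second term, $N^{-1}(A^T\hat P(j))\cdot(1-\mathsf Q)u(t)\to\alpha\delta_{jt}$ for $j\le t$. The third term is $(\sqrt\alpha+o(1))(1-\mathsf P)\tilde z$, with $\tilde z$ a fresh standard Gaussian vector.

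Hence $z(t)-\tilde z$ is a combination, with coefficients $o(1)$, of $\tilde z$, the earlier $z(j)$ and the $\hat P(j)$. All these vectors have empirical moments bounded in probability. H\"older's inequality, and Chebyshev's inequality conditionally on the past, now extend the claim to $z(t)$.

\subsection*{The actual patterns}

The vectors above are built by matrix products, entrywise products and linear combinations with fixed coefficients. Each empirical moment is therefore a fixed finite linear combination of sums
\[
N^{-1-b/2}\sum_{\rm labellings}\ \prod_{{\rm edges}\ e}\sqrt N(A_{k(e)})_{i(e)\mu(e)}\prod_{{\rm site\ vertices}\ o}f_o(X_{i(o)}).
\]
Here the graph is a bipartite tree with $b$ edges, whose two vertex classes are labelled by sites $i$ and by patterns $\mu$.

Group the labellings according to which labels coincide. A term has mean zero unless each pair $(i,\mu)$ in it occurs at least twice. In that case the connected graph of distinct labels has at most $b/2$ edges, and so at most $b/2+1$ vertices. Only groups with exactly $b/2+1$ vertices contribute to the limit, and in these every pair occurs exactly twice. The limiting mean thus depends on the matrix entries only through their covariances. It is the same as for independent Gaussian matrices.

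For the square of the sum, the same count leaves only the labellings in which the two trees share no label. So the variance tends to zero. This proves the claim for the actual patterns.

\subsection*{Comparison with the network}

The law of $(X,Z)$ is determined by its moments. Hence $N^{-1}\sum_i\hat f_i\to\E f$ for every $f$ of polynomial growth that is continuous off a null set. This applies to the functions $\sigma(t)$, $e_k(t)$ and $H(t)$ of Section~\ref{sec:scheme}.

Let $Q=\sum_{j\le t}c_k(t,j)P_k(j)$. Then $\|Q-\sigma(t)^k\|\le C_T\varepsilon$, with $C_T$ independent of $\varepsilon$. By (\ref{eq:id}), $(A_kA_k^T-\alpha)\hat Q=\hat f$, where
\[
f=\sqrt\alpha\sum_{j\le t}c_k(t,j)Z_k(j)+\sum_{j<t}\E[QZ_k(j)]\big(Z_k(j)+\sqrt\alpha P_k(j)\big).
\]
Compare this with (\ref{eq:rec}), and use (\ref{eq:JK}) and the norm bound. The fields generated by the configuration $\hat\sigma(t)$ are then within $C_T\varepsilon+o(1)$ of $\hat H(t)$ in the norm $|\cdot|_N$.

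Let $\delta_t$ be the fraction of sites at which the true state $\sigma_i(t)$ differs from $\hat\sigma_i(t)$. Then $\delta_0=0$. The true fields $H^N(t)$ satisfy
\begin{equation}\label{eq:shadow}
|H^N(t)-\hat H(t)|_N\le C\sqrt{\delta_t}+C_T\varepsilon+o(1).
\end{equation}
A disagreement at site $i$ and time $t+1$ requires $\lambda(\hat H_i(t))\le2|H_i^N(t)-\hat H_i(t)|$. So for every $x>0$,
\[
\delta_{t+1}\le\Pb\big(\lambda(H(t))\le x\big)+C_T(\delta_t+\varepsilon^2)/x^2+o(1).
\]
The first term tends to zero with $x$, because $H(t)$ has a density by Lemma~\ref{lem:rec}. By induction on $t$, each $\delta_t$ tends to zero when $N\to\infty$ and then $\varepsilon\to0$. By (\ref{eq:shadow}), so does the difference of the fields. For every $\varepsilon$, the empirical law of $(\xi_i^1,(\hat\sigma_i(t),\hat H_i(t))_{t\le T})$ converges to the law of the effective process. Theorem~\ref{th:limit} follows. \qed

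\section*{Appendix B}

We prove Theorem~\ref{th:gap}. Its last sentence follows from (\ref{eq:lyap}). Assume $D(t)\le x^3/\Lambda^2$, with $x$ small. For either ordering $(t_1,t_2)$ of the times $t$ and $t+1$,
\begin{equation}\label{eq:defect}
\E\,\ell(\sigma(t_2),H(t_1))\le x^3/\Lambda^2,
\end{equation}
since the left side is $0$ or $D(t)$.

\subsection*{Upper bound}

Put $y=6x\sqrt\Lambda/(\kappa_1\sqrt\alpha)$. For small $x_0$, (\ref{eq:lyap}) gives $y^2\le\inf_tq(t)$. Let $r\ge-1$ be the largest integer with $\max\{w_1(t,r),w_1(t+1,r)\}\ge y$. Order the two times so that $w_1(t_1,r)\ge y$. Then $r<t_1$, and both $w_1(t_1,r+1)$ and $w_1(t_2,r+1)$ are smaller than $y$.

Write $G=G(t_1,r)$ and $R=H(t_1)-G$. By Lemma~\ref{lem:feed} and Chebyshev's inequality, there is an $\F_r$-measurable $\tau\in\mathcal S$ such that
\[
\Pb(\sigma(t_2)\ne\tau)\le4y^2,\qquad\Pb(|R|>x)\le C\psi(y^2)^2/x^2\le Cx^2\Lambda^3 .
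\]
Consider the events
\[
B=\{\ell(\tau,G)\ge3x\},\qquad B_\pm=\{\ell(\tau,G\pm(6x,0))\ge3x\}.
\]
If $B$ occurs, $|R|\le x$ and $\sigma(t_2)=\tau$, then $\ell(\sigma(t_2),H(t_1))\ge x$. By (\ref{eq:defect}) and Markov's inequality, it follows that $\Pb(B)\le Cx^2\Lambda^3$.

If $\lambda(H(t_1))\le x$ and $|R|\le x$, then $\lambda(G)\le3x$. So some $s\ne\tau$ has $(v(s)-v(\tau))\cdot G\ge-3x$. Adding $6x\sign(s-\tau)$ to $G_1$ raises this quantity by at least $6x$. Hence
\[
F_{t_1}(x)\le\Pb(|R|>x)+\Pb(B_+)+\Pb(B_-).
\]

For a standard Gaussian $Z$, a Borel set $I$ and $|u|\le\Lambda^{-1/2}\le1$, we have
\[
\Pb(Z+u\in I)\le e^3\,\Pb(Z\in I)+2x^2 .
\]
Indeed, $\varphi_1(z-u)\le e^3\varphi_1(z)$ when $|z-u|\le2\sqrt\Lambda$, and $\Pb(|Z|>2\sqrt\Lambda)\le2x^2$. Given $\F_r$ and $G_2$, the variable $G_1$ is Gaussian with standard deviation at least $6x\sqrt\Lambda$, by (\ref{eq:split}). Therefore $\Pb(B_\pm)\le e^3\Pb(B)+2x^2$. This proves (\ref{eq:up}).

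\subsection*{Lower bound}

Choose four isometries $W_1,W_2,\tilde W_1,\tilde W_2$ with mutually orthogonal ranges in $\mathcal G$. For $0\le\omega\le\pi/2$, construct (\ref{eq:L}) and (\ref{eq:eff}) from the isometries $\cos\omega\,W_k+\sin\omega\,\tilde W_k$. Call the results $L_k^\omega$, $\sigma_\omega$ and $H^\omega$. All these processes have the same law, and $\|L_k^\omega-L_k^{\omega'}\|_{\rm op}\le C|\omega-\omega'|$.

Almost surely, $g$ is continuous at $H^\omega(j)$. By induction on $j$, the map $\omega\mapsto\sigma_\omega(j)$ is therefore continuous in $L^2$. So
\[
\pi_*(\omega,\omega')=\Pb\big(\sigma_\omega(t)\ne\sigma_{\omega'}(t)\big)+\Pb\big(\sigma_\omega(t+1)\ne\sigma_{\omega'}(t+1)\big)
\]
is a continuous pseudometric. No modulus of continuity will be needed.

{\em Step 1: the endpoints are far apart.} We show that $\pi_*(0,\pi/2)\ge b$ for a constant $b\in(0,1)$ independent of $t$. Put $\delta_*=\pi_*(0,\pi/2)$.

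The pair $(X,\sigma_{\pi/2})$ is independent of the ranges of $W_1$ and $W_2$. Hence $W_k^*\sigma_{\pi/2}(t)^k=0$, and $\|W_k^*\sigma_0(t)^k\|\le2\sqrt{\delta_*}$. By (\ref{eq:L}), $H^0(t)=G+R$, where $\E|R|\le C\sqrt{\delta_*}$ and
\[
G_k=\kappa_k\big(\zeta_k\E[\zeta_k\sigma_0(t)^k]+\sqrt\alpha\,W_k\sigma_0(t)^k\big).
\]
Given $(X,\sigma_{\pi/2})$, the components of $G$ are independent Gaussians. Their means are bounded, and their variances $\kappa_k^2\alpha q(t)$ lie in $[c,C]$. Hence $\E\,\ell(\sigma_{\pi/2}(t+1),G)\ge c$.

On the other hand $\ell(\sigma_0(t+1),H^0(t))=0$, so
\[
\ell(\sigma_{\pi/2}(t+1),G)\le2|H^0(t)|\,\mathbf 1\{\sigma_{\pi/2}(t+1)\ne\sigma_0(t+1)\}+2|R| .
\]
The right side has mean at most $C\sqrt{\delta_*}$. This proves Step 1.

{\em Step 2: two close copies at a prescribed distance.} We use the rotation argument of Kindler and O'Donnell \cite{KO}. Let $0<\delta\le b$, and divide $[0,\pi/2]$ into $\lfloor b/\delta\rfloor$ equal intervals. By the triangle inequality, the endpoints of one of them are at $\pi_*$-distance at least $\delta$. By continuity, there are $\omega,\omega'$ with
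\[
\pi_*(\omega,\omega')=\delta,\qquad|\omega-\omega'|\le C\delta .
\]

{\em Step 3: neurons that disagree have small margins.} Order the two times so that the event $B=\{\sigma_\omega(t_2)\ne\sigma_{\omega'}(t_2)\}$ has probability at least $\delta/2$. Write $s=\sigma_\omega(t_2)$, $s'=\sigma_{\omega'}(t_2)$, $H=H^\omega(t_1)$ and $H'=H^{\omega'}(t_1)$. Put
\[
I=(v(s)-v(s'))\cdot(H-H')=\ell(s',H)-\ell(s,H)+\ell(s,H')-\ell(s',H').
\]
By (\ref{eq:two}),
\begin{equation}\label{eq:lam}
\lambda(H)\mathbf 1_B\le I+2\ell(s,H)+\ell(s',H').
\end{equation}
Next,
\[
H_k-H_k'=L_k^\omega\big(\sigma_\omega(t_1)^k-\sigma_{\omega'}(t_1)^k\big)+(L_k^\omega-L_k^{\omega'})\,\sigma_{\omega'}(t_1)^k .
\]
Apply Lemma~\ref{lem:sparse} to the first term and the Cauchy-Schwarz inequality to the second. This gives $\E I\le C\sqrt\delta\,\psi(\delta)$. By (\ref{eq:lam}), (\ref{eq:defect}) and Markov's inequality,
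\[
\frac\delta2\le\Pb(B)\le F_{t_1}(x)+\frac{C\sqrt\delta\,\psi(\delta)}x+\frac{3x^2}{\Lambda^2}.
\]

Take $\delta=c_*x^2/\Lambda$. For small $x$ we have $\delta\le b$ and $\log(e/\delta)\le3\Lambda$, so the second term on the right is at most $C\sqrt{3c_*}\,\delta$. Choose $c_*$ to make this at most $\delta/8$. Then choose $x_0$ to make the last term at most $\delta/8$ as well. We obtain $F_{t_1}(x)\ge\delta/4$, which is (\ref{eq:low}). \qed

\end{document}
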